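# Optimal Global Flatness in Federated Learning via Corrected Sharpness Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) with Sharpness Aware Minimization (SAM) looks for a global model whose loss stays low under every weight perturbation of norm at most $\rho$. A client can only measure the sharpness of its own loss, and many algorithms have tried to close the gap between local and global flatness. In this paper, we determine how far this gap can be closed. Consider $N$ convex clients in dimension $d$, with any communication budget between a fixed polynomial and $e^{o(d)}$ bits. We prove that the minimax error on the global SAM objective is asymptotically $(1-1/\sqrt N)G\rho$ for $G$-Lipschitz losses and $(1-1/N)L\rho^2/2$ for $L$-smooth losses. The lower bound holds for every protocol, with any number of rounds and unlimited local computation. The upper bound is attained by `CoFedSAM`, which adds a linear correction to each client's inner maximization. It rests on a sharp inequality: the corrected local objective at radius $\rho/\sqrt N$ never exceeds the global objective at radius $\rho$. We also determine, up to constants, the trade-off between radius and communication and the error floor under bounded heterogeneity and any finite order of smoothness. Finally, we show that global flatness on unseen clients requires $\Omega(d)$ training clients.

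## 1 Introduction

In Federated Learning (FL) (McMahan et al., 2017), $N$ clients with different data train one model under a communication budget. Heterogeneous data tend to produce global models that lie in sharp regions of the loss. `FedSAM` (Qu et al., 2022; Caldarola et al., 2022) responds by running Sharpness Aware Minimization (SAM) (Foret et al., 2021) on each client. Its target is the largest global loss within distance $\rho$ of the model.

However, each client perturbs the model in the direction that is worst for its own loss, which need not be the worst direction for the average loss. Later work addresses this mismatch in three ways: (i) by driving the local perturbations to consensus (Sun et al., 2023); (ii) by estimating a global perturbation from earlier rounds (Fan et al., 2024; Lee & Yoon, 2024; Caldarola et al., 2025; Liu et al., 2026); and (iii) by variance reduction (Dai et al., 2023; Xiao et al., 2026).

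**Motivation.** To our knowledge, none of these methods is known to minimize the global SAM objective at a fixed radius, even for convex losses. Their guarantees concern stationarity, typically with a radius that shrinks with the number of rounds. Sun & Tao (2026) point out this limitation for the consensus approach. For the ordinary convex loss, heterogeneity only slows convergence, so one might expect a better algorithm to remove the mismatch. We therefore ask how much global flatness federated training can guarantee, and which local objective achieves it.

**Contributions.** Our results are as follows.

(1) We prove a sharp local-to-global inequality for convex losses (Theorem 3.1). The resulting algorithm, `CoFedSAM`, guarantees the optimal radius-$\rho$ value on a ball of radius $\rho/\sqrt N$. It converges at a dimension-free rate under full or partial participation, with no assumption on heterogeneity (Theorem 3.2).

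(2) We prove that no protocol with subexponential communication does asymptotically better (Theorem 3.4). This gives the minimax error with its exact constant, for every Lipschitz constant, smoothness constant and target radius. With $B$ bits, the attainable radius is of order $\rho\min\{1,\,1/\sqrt N+\sqrt{\log B/d}\}$. The barrier already appears for linear models with hinge losses (Theorem 3.7).

(3) We show that the floor survives bounded heterogeneity $\sigma_g$ and smoothness of any finite order (Theorem 4.1). For $L$-smooth losses it is $\Theta(\min\{\sigma_g\rho,L\rho^2\})$. For unseen clients, we show that $o(d)$ training clients give no asymptotic worst-case gain over minimizing the ordinary loss (Theorem 3.8).

**Related work.** Sun & Tao (2026) compute the first-order gap between the local and global objectives. Multipliers for perturbation consensus were introduced in `FedSMOO` (Sun et al., 2023). Our correction is a multiplier of this kind, stored like the control variates of `SCAFFOLD` (Karimireddy et al., 2020). What is new is the comparison of the corrected objective with the global one, and its optimality. For support functions, the comparison gives an inequality for circumradii of Minkowski sums, whose two-body case is in González & Hernández Cifre (2012). Schliserman et al. (2025) study centralized convex SAM, including exact inner maximization, and show that flat minima can overfit. Our results concern flatness itself and make no claim about test accuracy.

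Ordinary convex objectives can be minimized with polynomially many bits (Tsitsiklis & Luo, 1987; Vempala et al., 2020), so lower bounds for them (Arjevani & Shamir, 2015) concern the speed of convergence. We obtain a floor by reduction from multi-party disjointness (Gronemeier, 2009), as Nisan (2002) did for set packing. Hiding one direction among exponentially many nearly orthogonal ones follows Feldman (2016). The scale $\sqrt{\log B/d}$ is familiar from the approximation of balls by polytopes and of radii by oracle algorithms (Kochol, 1994; Brieden et al., 2001).

## 2 Preliminaries and Proposed Algorithm

### 2.1 `FedSAM` and the Global Objective

Client $i\in[N]$ holds a loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. Norms are Euclidean unless marked, $[x]_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants. Fix $0<\rho\le D$ and define

$$\Phi_r(w)=\max_{\|\delta\|\le r}F(w+\delta),\qquad \Phi^*=\min_{\|w\|\le D}\Phi_\rho(w).$$

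The global SAM objective is $\Phi_\rho$. `FedSAM` works instead with the local objective

$$\frac1N\sum_i\max_{\|\delta_i\|\le\rho}F_i(w+\delta_i).\tag{1}$$

We evaluate an output $\hat w$ by $\Phi_r(\hat w)-\Phi^*$ for a target radius $r\in[0,\rho]$. At $r=\rho$ this is the optimization error. At $r<\rho$ it asks for the optimal value on a smaller ball.

In a *$B$-bit protocol*, the clients write at most $B$ bits in total on a public board. They may use any number of rounds, shared randomness and unlimited local computation. The output $\hat w\in\mathbb R^d$ is determined by the board and the shared randomness. This covers every algorithm whose server holds no data, because the clients can simulate that server. Conversely, a server can relay the board at a cost of a factor $O(N)$.

### 2.2 `CoFedSAM` Algorithm

Linear terms that sum to zero leave the global loss unchanged, but they change the local maxima. For $r>0$, define

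$$\Psi_r(w,v)=\frac1N\sum_i\max_{\|\delta_i\|\le r}\big\{F_i(w+\delta_i)-\langle v_i,\delta_i\rangle\big\},\qquad \Lambda_r(w)=\min_{v_1+\dots+v_N=0}\Psi_r(w,v).\tag{2}$$

For convex losses, $\Psi_r$ is jointly convex. Corrected `FedSAM` (`CoFedSAM`) applies the stochastic subgradient method to it, with $v_i=c_i-\bar c$ and $\bar c=\frac1N\sum_ic_i$.

To count bits, let $Q_a(x)$ round each coordinate of $x$, at random and without bias, to an adjacent multiple of $a/\sqrt d$. If $\|x\|\le a$, then $\mathbb E\|Q_a(x)\|^2\le2a^2$, and $Q_a(x)$ takes $O(d\log 2d)$ bits.

> **Algorithm 1: `CoFedSAM`**
>
> Input: radius $r$, rounds $R$, cohort size $S$, learning rates $\eta_w,\eta_c$. Set $w^0=0$, $\bar c=0$ and all $c_i=0$.
>
> For $t=0,\dots,R-1$:
> 1. The server samples a uniform subset $\mathcal S^t$ of $S$ clients and sends them $w^t$ and $\bar c$.
> 2. Each $i\in\mathcal S^t$ finds $\delta_i$ that maximizes $F_i(w^t+\delta)-\langle c_i-\bar c,\delta\rangle$ over $\|\delta\|\le r$, up to error $\varepsilon_0$. It picks $g_i\in\partial F_i(w^t+\delta_i)$.
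> 3. It uploads $\hat g_i=Q_G(g_i)$ and $\hat\delta_i=Q_r(\delta_i)$, and sets $c_i\leftarrow c_i+\eta_c\frac NS\hat\delta_i$.
> 4. The server sets $\bar c\leftarrow\bar c+\frac{\eta_c}S\sum_{i\in\mathcal S^t}\hat\delta_i$. It obtains $w^{t+1}$ by projecting $w^t-\frac{\eta_w}S\sum_{i\in\mathcal S^t}\hat g_i$ onto $\{\|w\|\le D\}$.
>
> Output: $\hat w=\frac1R\sum_{t<R}w^t$.

**Remark 2.1.** The correction cannot be dropped from (1). Take $d=1$, $F_1(w)=[w]_+$ and $F_2(w)=-(1-\eta)w$ with a small $\eta>0$. Then (1) is minimized at $w=-\rho$, where $F(w)=(1-\eta)\rho/2$. On the other hand, $\Phi^*\le\Phi_\rho(\rho)=\eta\rho$. Thus the minimizer of (1) misses $\Phi^*$ even at radius zero.

## 3 Theoretical Analysis

We work under two assumptions. The lower bounds also apply to every larger class of losses, including non-convex classes.

**Assumption 1** (Convexity). Each $F_i$ is convex and $G$-Lipschitz.

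**Assumption 2** (Smoothness). Each $F_i$ has an $L$-Lipschitz gradient. We allow $L=\infty$, which imposes no condition.

The bounds are expressed through the Huber function

$$H(x)=\max_{0\le u\le G}\Big(ux-\frac{u^2}{2L}\Big)=\begin{cases}0,&x\le0,\\ Lx^2/2,&0<x\le G/L,\\ Gx-G^2/(2L),&x>G/L.\end{cases}$$

Every unconstrained minimizer $w$ of $F$ satisfies $\Phi_r(w)\le F(w)+H(r)\le\Phi^*+H(r)$. So $H(r)$ is the guarantee obtained by ignoring sharpness.

### 3.1 Convergence Analysis of `CoFedSAM`

We first compare the corrected local objective with the global one. The proofs for this subsection are in Appendix B.

**Theorem 3.1** (Local-to-global inequality). *Let $F_1,\dots,F_N$ be convex. For every $w$ and $r>0$,*

$$\Phi_r(w)\le\Lambda_r(w)\le\Phi_{\sqrt N\,r}(w).\tag{3}$$

*If the losses are also $L$-smooth with $L<\infty$, and $\rho/\sqrt N\le r\le\rho$, then*

$$\Lambda_r(w)\le\Phi_\rho(w)+\frac L2\Big(r^2-\frac{\rho^2}N\Big).\tag{4}$$

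Both upper bounds are equalities at $w=0$ for $F_i(w)=Lw_i^2/2$ with $d\ge N$.

**Theorem 3.2** (Convergence). *Under Assumption 1, let $\eta_w=D/(G\sqrt{2R})$ and $\eta_c=(G/r)\sqrt{2S/R}$. Then Algorithm 1 satisfies*

$$\mathbb E\,\Phi_r(\hat w)\le\min_{\|w\|\le D}\Lambda_r(w)+\frac{\sqrt2\,G\,(D+2rN/\sqrt S)}{\sqrt R}+\varepsilon_0.$$

*In particular, for $r=\rho/\sqrt N$,*

$$\mathbb E\,\Phi_{\rho/\sqrt N}(\hat w)-\Phi^*\le\frac{\sqrt2\,G\,(D+2\rho\sqrt{N/S})}{\sqrt R}+\varepsilon_0.$$

**Remark 3.3.** Under full participation, the last rate depends on neither $N$ nor $d$. Exact local maximization is allowed in our model, but it is computationally hard in general. One normalized ascent step gives $\varepsilon_0=Lr^2/2$. If the Hessian is $L_2$-Lipschitz, a trust-region step gives $\varepsilon_0=L_2r^3/3$.

Inequality (3) also tolerates mild non-convexity. If each loss is within $\gamma$ of a convex function on the ball of radius $\sqrt N r$ around $w$, the upper bound holds with an additive $2\gamma$. For a neural network with a convex output loss, the linearized network provides such a function.

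### 3.2 Optimality of `CoFedSAM`

Define the minimax error

$$\mathcal E_B(r)=\inf_{B\text{-bit protocols}}\ \sup_{F_1,\dots,F_N}\ \big(\mathbb E\,\Phi_r(\hat w)-\Phi^*\big),$$

where the losses satisfy Assumptions 1 and 2. The next theorem is our main result. Its upper bounds are proved in Appendix B.3 and its lower bound in Appendix C.

**Theorem 3.4** (Minimax error). *Let $N\ge2$, $0\le r\le\rho$, $0<\varepsilon\le GD$ and $B\ge(NdGD/\varepsilon)^C$. Then*

$$\left[H\Big(r-C\rho\sqrt{\tfrac{\log B}d}\Big)-H\Big(\tfrac\rho{\sqrt N}\Big)\right]_+\ \le\ \mathcal E_B(r)\ \le\ \left[H(r)-H\Big(\tfrac\rho{\sqrt N}\Big)\right]_++\varepsilon.$$

*The upper bound is attained by `CoFedSAM`. In addition, $\mathcal E_B(r)\le\varepsilon$ whenever $r\le c\rho\min\{1,\sqrt{\log B/d}\}$.*

**Remark 3.5.** If $\log B=o(d)$ and $\varepsilon=o(H(\rho))$, the two bounds agree up to $o(H(\rho))$. At $r=\rho$, the limiting worst-case errors are as follows.

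| | Lipschitz ($L=\infty$) | Smooth ($G\ge L\rho$) |
|---|---|---|
| Minimizer of $F$ | at most $G\rho$ | at most $L\rho^2/2$ |
| Best subexponential protocol | $(1-1/\sqrt N)\,G\rho$ | $(1-1/N)\,L\rho^2/2$ |
| Unlimited communication | $0$ | $0$ |

Hence momentum, distillation, variance reduction and perturbation estimation cannot make a communication-efficient method converge to $\Phi^*$ on all convex problems. This is so even with two clients.

**Remark 3.6.** Call a radius attainable if $\mathcal E_B(r)\le\varepsilon$. The radius $\rho/\sqrt N$ is attainable. For fixed $\gamma>0$, an error that is negligible compared with $H(\rho/\sqrt N)$ at radius $(1+\gamma)\rho/\sqrt N\le\rho$ costs $\exp(\Omega(\gamma^2d/N))$ bits. Over the whole range of budgets, and up to the accuracy $\varepsilon$, the largest attainable radius is of order

$$\rho\,\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{\log B}d}\Big\}.$$

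The same barrier appears in empirical risk minimization. Call a loss an *$n$-sample hinge loss* if it has the form

$$\frac1n\Big(\sum_{j\in A}[\langle a_j,w\rangle-b]_++[\|w\|-2\rho]_+\Big),\qquad |A|\le n,\quad\|a_j\|=1.$$

The last term is a regularizer shared by all clients.

**Theorem 3.7** (Linear models). *Let $N\ge2$ and $\rho/\sqrt N+C\rho\sqrt{\log(Nn)/d}\le r\le\rho$. Suppose that, on all $n$-sample hinge losses, a $B$-bit protocol achieves $\Phi_r(\hat w)\le\Phi^*+\rho/(n\sqrt d)$ with probability at least $1/2$. Then $B\ge cn-d-N$.*

Beyond the threshold, communication must therefore grow linearly with the local dataset. For the ordinary loss at the same accuracy, cutting-plane methods depend only polylogarithmically on $n$.

### 3.3 Generalization Bounds for Unseen Clients

In cross-device FL, the training clients are a sample from a population. In this subsection, $F_1,\dots,F_N$ are i.i.d., and $\Phi_r$ and $\Phi^*$ are defined from the population loss $F=\mathbb EF_1$. The proof is in Appendix C.4.

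**Theorem 3.8.** *Let $1\le N\le d$ and $0\le r\le\rho$. For every estimator with full access to $F_1,\dots,F_N$, there is a distribution over losses satisfying Assumptions 1 and 2 such that*

$$\mathbb E\,\Phi_r(\hat w)-\Phi^*\ge H\Big(r-C\rho\sqrt{\tfrac Nd\log\tfrac{2d}N}\Big).$$

**Remark 3.9.** One pass of projected SGD on the ordinary loss has error at most $Gr+GD/\sqrt N$. So for $L=\infty$ and $(D/\rho)^2\ll N\ll d$, the minimax error at $r=\rho$ is $(1+o(1))G\rho$. By contrast, the population version of (1) is an expectation of convex $G$-Lipschitz functions, and SGD minimizes it at rate $GD/\sqrt N$. Local flatness can thus be learned from a dimension-free number of clients, while global flatness needs $\Omega(d)$ clients.

## 4 Bounded Heterogeneity and Higher-Order Smoothness

Analyses of `FedSAM` usually bound the heterogeneity of the gradients. We now add this condition, together with smoothness of any fixed order $p\ge1$.

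**Assumption 3.** For all $i$ and $w$, $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$, where $\sigma_g\le2G$. For $k=1,\dots,p$, the $k$-th derivative of $F_i$ is $L_k$-Lipschitz in operator norm.

**Theorem 4.1.** *Let $N\ge2$ and $0<\varepsilon\le GD$, and put*

$$\Delta=\min\{\sigma_g\rho,\ L_1\rho^2,\ \dots,\ L_p\rho^{p+1}\}.$$

*There are $c_p,C_p>0$, depending only on $p$, such that for $(NdGD/\varepsilon)^{C_p}\le B\le e^{cd}$ the minimax error under Assumptions 1 and 3 satisfies*

$$c_p\,\Delta\le\mathcal E_B(\rho)\le2\Delta+\varepsilon.$$

The proof is in Appendix D.

**Remark 4.2.** For $p=1$, the floor is $\Theta(\min\{\sigma_g\rho,L\rho^2\})$. This is consistent with Qu et al. (2022), whose radius is $O(1/\sqrt R)$. At a fixed radius, the floor stays positive for every finite order of smoothness.

## 5 Conclusion

We have determined how much global flatness can be guaranteed across convex clients with subexponential communication. The error on the global SAM objective is asymptotically $H(\rho)-H(\rho/\sqrt N)$, and local SAM with a linear correction attains it. The bounds are worst-case, and attaining the exact constant uses exact local maximization. It remains open which properties of trained networks permit a better radius.

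## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

Caldarola, D., Caputo, B., and Ciccone, M. Improving generalization in federated learning by seeking flat minima. *ECCV*, 2022.

Caldarola, D., Cagnasso, P., Caputo, B., and Ciccone, M. Beyond local sharpness: Communication-efficient global sharpness-aware minimization for federated learning. *CVPR*, 2025.

Dai, R., et al. FedGAMMA: Federated learning with global sharpness-aware minimization. *IEEE TNNLS*, 2023.

Fan, Z., et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. *ICML*, 2024.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

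Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

González, B. and Hernández Cifre, M. A. Successive radii and Minkowski addition. *Monatshefte für Mathematik*, 166, 2012.

Gronemeier, A. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Kochol, M. Constructive approximation of a ball by polytopes. *Mathematica Slovaca*, 44, 1994.

Lee, T. and Yoon, S. W. Rethinking the flat minima searching in federated learning. *ICML*, 2024.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

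Liu, J., Shang, F., Tian, Y., Liu, H., and Liu, Y. FedNSAM: Consistency of local and global flatness for federated learning. arXiv:2602.23827, 2026.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Newman, I. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

Nisan, N. The communication complexity of approximate set packing and covering. *ICALP*, 2002.

Qu, Z., Li, X., Duan, R., Liu, Y., Tang, B., and Lu, Z. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

Schliserman, M., Vansover-Hager, S., and Koren, T. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

Sun, Y., Shen, L., Chen, S., Ding, L., and Tao, D. Dynamic regularized sharpness aware minimization in federated learning: Approaching global consistency and smooth landscape. *ICML*, 2023.

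Sun, Y. and Tao, D. A consistency principle for federated learning. arXiv:2611.39510, 2026.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *Journal of Complexity*, 3, 1987.

Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. *SODA*, 2020.

Xiao, B., Gao, Y., Li, B., Ni, W., Wang, X., and Quek, T. Q. S. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

## A Preliminary Lemmas

**Lemma A.1** (Subgradient steps). *Let $x^{t+1}=\Pi(x^t-\eta y^t)$, where $\Pi$ projects onto a closed convex set containing $x^*$. Suppose $\|x^0-x^*\|^2\le U$, $\mathbb E\|y^t\|^2\le V$ and $\eta=\sqrt{U/(VR)}$. Then*

$$\frac1R\sum_{t<R}\mathbb E\langle y^t,x^t-x^*\rangle\le\sqrt{UV/R}.$$

*Proof.* Sum the inequalities $\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta\langle y^t,x^t-x^*\rangle+\eta^2\|y^t\|^2$. $\square$

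A family of sets is a *sunflower with core $j^*$* if every set contains $j^*$ and every other element lies in at most one set.

**Lemma A.2** (Gronemeier, 2009, Theorem 1.2). *Let $k\ge2$ players hold subsets of $[M]$ that are promised to be pairwise disjoint or to form a sunflower. Deciding which case holds, with a sufficiently small constant error probability, requires $\Omega(M/k)$ bits on a public board.*

The lemma is stated for private randomness. Shared randomness saves at most $O(\log(kM))$ bits, after halving the error constant (Newman, 1991).

**Lemma A.3** (Nearly orthogonal vectors). *There is an absolute constant $C_0\ge2$ with the following property. Let $M\ge2$, and suppose $\theta:=C_0\sqrt{\log M/d}\le1/200$. Then there are unit vectors $a_1,\dots,a_M\in\mathbb R^d$ with*

$$\Big|\,\big\|\textstyle\sum_j\lambda_ja_j\big\|-\|\lambda\|\,\Big|\le\theta\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^M.\tag{5}$$

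*These vectors have two further properties.*

*(i) If $\|\delta\|\le1$, $j^*\in[M]$ and $\lambda_j=[\langle a_j,\delta-a_{j^*}\rangle-4\theta]_+$, then $\lambda_{j^*}=0$ and $\|\lambda\|\le1$.*

*(ii) If $u>0$ and $u\ge2\theta\|w\|$, then at most $4\|w\|^2/u^2$ indices satisfy $\langle a_j,w\rangle\ge u$.*

*Proof.* Let $\Gamma\in\mathbb R^{d\times M}$ and $\xi\in\mathbb R^M$ be standard Gaussian. The matrix deviation inequality (Liaw et al., 2017) states that, for bounded $K\subset\mathbb R^M$,

$$\mathbb E\sup_{\lambda\in K}\big|\|\Gamma\lambda\|-\sqrt d\|\lambda\|\big|\le C\,\mathbb E\sup_{\lambda\in K}|\langle\xi,\lambda\rangle|.$$

For the unit $\ell_1$-ball, the right side is $O(\sqrt{\log M})$. So the columns of some realization of $\Gamma/\sqrt d$ satisfy (5) with $\theta/2$. Their norms are within $\theta/2$ of one, and normalizing them gives (5).

For (i), $\lambda_{j^*}=0$ because $\langle a_{j^*},\delta\rangle\le1$. For $j\ne j^*$, (5) gives $\|a_j-a_{j^*}\|\le\sqrt2+2\theta$, and hence $\langle a_j,a_{j^*}\rangle\ge-3\theta$. Therefore

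$$\|\lambda\|^2=\sum_j\lambda_j\big(\langle a_j,\delta-a_{j^*}\rangle-4\theta\big)\le\Big\|\sum_j\lambda_ja_j\Big\|-\theta\|\lambda\|_1\le\|\lambda\|.$$

For (ii), suppose there are $k$ such indices. Summing over them and using (5) gives $ku\le\|w\|(\sqrt k+\theta k)\le\|w\|\sqrt k+ku/2$. $\square$

## B Convergence Analysis for `CoFedSAM`

### B.1 Proof of Theorem 3.1

Restricting (2) to a common perturbation cancels the linear terms. This gives $\Phi_r(w)\le\Psi_r(w,v)$ for every zero-sum $v$, and proves the left inequality of (3).

**Step 1: optimality conditions.** The function $\Psi_r(w,\cdot)$ is convex and coercive, so it has a zero-sum minimizer $v$. Put

$$\varphi_i(\delta)=F_i(w+\delta)-\langle v_i,\delta\rangle,\qquad m_i=\max_{\|\delta\|\le r}\varphi_i(\delta).$$

Then $\sum_im_i=N\Lambda_r(w)$. By Danskin's theorem, the subdifferential of $m_i$ with respect to $v_i$ is minus the convex hull of the maximizers of $\varphi_i$. Optimality under $\sum_iv_i=0$ says that these subdifferentials have a common element. So there is one vector $\bar\delta$ that, for every $i$, is a finite convex combination $\sum_kp_{ik}\delta_{ik}$ of maximizers of $\varphi_i$.

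Choose $b_{ik}\in\partial\varphi_i(\delta_{ik})$. For $\|\delta\|\le r$,

$$\langle b_{ik},\delta-\delta_{ik}\rangle\le\varphi_i(\delta)-m_i\le0.$$

Thus $\langle b_{ik},\delta_{ik}\rangle=r\|b_{ik}\|$ and $b_{ik}=\|b_{ik}\|\delta_{ik}/r$. The convex conjugate of $\varphi_i$ then satisfies

$$\varphi_i^*(b_{ik})=r\|b_{ik}\|-m_i.\tag{6}$$

**Step 2: a path of slopes that do not cancel.** Let $P_i$ be the convex hull of the $b_{ik}$. It contains a nonnegative multiple $\beta_i^0$ of $\bar\delta$. Indeed, take $\beta_i^0=0$ if some $b_{ik}$ vanishes. Otherwise average the $b_{ik}$ with weights proportional to $p_{ik}/\|b_{ik}\|$.

For $\beta\in P_1\times\dots\times P_N$, define

$$s(\beta)=\Big(\sum_i\|\beta_i\|^2\Big)^{1/2},\qquad X(\beta)=\Big\|\sum_i\beta_i\Big\|^2-s(\beta)^2=\sum_{i\ne l}\langle\beta_i,\beta_l\rangle.$$

We have $X(\beta^0)\ge0$, and $X$ is affine in each $\beta_i$. For $i=1,\dots,N$ in turn, move $\beta_i$ along a segment to one of the $b_{ik}$ at which $X$ is no smaller. Such a point exists because $\beta_i^0$ is a convex combination of the $b_{ik}$.

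This gives a continuous path from $\beta^0$ to a point $\beta^1$, with each $\beta_i^1$ among the $b_{ik}$. Along the whole path, $\|\sum_i\beta_i\|\ge s(\beta)$. Moreover, the Fenchel–Young inequality gives, for any $\rho>0$,

$$N\Phi_\rho(w)=\max_{\|y\|\le\rho}\sum_i\varphi_i(y)\ge\rho\Big\|\sum_i\beta_i\Big\|-\sum_i\varphi_i^*(\beta_i).\tag{7}$$

**Step 3: proof of (3).** At $\beta^1$,

$$N\big(\Lambda_r(w)-\Phi_\rho(w)\big)\overset{(a)}{\le}r\sum_i\|\beta_i^1\|-\rho\,s(\beta^1)\overset{(b)}{\le}(\sqrt Nr-\rho)\,s(\beta^1),\tag{8}$$

where (a) uses (6) and (7), and (b) is Cauchy–Schwarz. Taking $\rho=\sqrt Nr$ proves (3).

**Step 4: proof of (4).** By smoothness, $\varphi_i^*-\|\cdot\|^2/(2L)$ is convex. By (6), its value at $b_{ik}$ is

$$\frac{Lr^2}2-m_i-\frac{(\|b_{ik}\|-Lr)^2}{2L}.$$

Since $r\le\rho$, we have $(\|b\|-Lr)^2\ge[\|b\|-L\rho]_+^2$, and the latter is convex in $b$. Jensen's inequality therefore gives, for $\beta_i\in P_i$,

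$$\varphi_i^*(\beta_i)\le\frac{Lr^2}2-m_i+\frac{\|\beta_i\|^2-[\|\beta_i\|-L\rho]_+^2}{2L}.\tag{9}$$

We must show that $N(\Lambda_r-\Phi_\rho)\le\frac L2(Nr^2-\rho^2)$. There are three cases.

*Case 1: $s(\beta^1)\le L\rho$.* By (8), the left side is at most $L\rho(\sqrt Nr-\rho)$. This suffices because $\rho\le\sqrt Nr$.

*Case 2: $s(\beta^0)\le L\rho<s(\beta^1)$.* Some point of the path has $s(\beta)=L\rho$. At that point, (7) and (9) give

$$N\Phi_\rho\ge N\Lambda_r-\frac{NLr^2}2+L\rho^2-\frac{L\rho^2}2.$$

*Case 3: $s(\beta^0)>L\rho$.* The $\beta_i^0$ are nonnegative multiples of one vector, so $\|\sum_i\beta_i^0\|=\sum_i\|\beta_i^0\|>L\rho$. Now (7) and (9) give

$$N\Phi_\rho\ge N\Lambda_r-\frac{NLr^2}2+\sum_ih(\|\beta_i^0\|),\qquad h(x)=\rho x-\frac{x^2-[x-L\rho]_+^2}{2L}.$$

The function $h$ is concave, vanishes at zero, and equals $L\rho^2/2$ for $x\ge L\rho$. It is therefore subadditive, and the sum is at least $L\rho^2/2$. $\square$

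### B.2 Proof of Theorem 3.2

Let $w^*$ minimize $\Lambda_r$ over $\|w\|\le D$, and let $v^*$ be its optimal correction. By the Lipschitz condition,

$$F(w^*)+\frac rN\sum_i(\|v_i^*\|-G)\le\Psi_r(w^*,v^*)\le\Psi_r(w^*,0)\le F(w^*)+Gr.$$

So $\sum_i\|v_i^*\|\le2NG$. In the inner product $\langle v,v'\rangle_N=\frac1N\sum_i\langle v_i,v_i'\rangle$, this gives $\|v^*\|_N^2\le4NG^2$.

In round $t$, let $v_i^t=c_i-\bar c$. For every client, let $\delta_i^t,g_i^t$ be the vectors it would compute if sampled. Using $\delta_i^t$ as a feasible perturbation at $(w^*,v^*)$, and then convexity of $F_i$, we obtain

$$\Psi_r(w^t,v^t)-\Psi_r(w^*,v^*)\le\varepsilon_0+\Big\langle\frac1N\sum_ig_i^t,\ w^t-w^*\Big\rangle+\langle-\delta^t,\ v^t-v^*\rangle_N.$$

The update of $w$ uses a conditionally unbiased estimate of $\frac1N\sum_ig_i^t$, with second moment at most $2G^2$.

The update of $v$ is a projected step on the zero-sum subspace, with direction $y_i^t=-\frac NS\mathbf 1\{i\in\mathcal S^t\}\hat\delta_i$. Its conditional mean is $-\delta^t$, and $\mathbb E\|y^t\|_N^2\le2Nr^2/S$.

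Apply Lemma A.1 with $(U,V)=(D^2,2G^2)$ and with $(U,V)=(4NG^2,2Nr^2/S)$. The expected time averages of the two inner products are at most $GD\sqrt{2/R}$ and $2GrN\sqrt{2/(SR)}$. Finally, $\Phi_r$ is convex, so

$$\Phi_r(\hat w)\le\frac1R\sum_t\Phi_r(w^t)\le\frac1R\sum_t\Psi_r(w^t,v^t).$$

This proves the first bound. The second follows from (3). $\square$

### B.3 Upper Bounds in Theorem 3.4

Let $r_0=\rho/\sqrt N$. Since $\Phi_r$ increases with $r$, it suffices to prove the first upper bound for $r\ge r_0$. Run Algorithm 1 with $\varepsilon_0=0$ and radius

$$r_1=\min\{r,\max\{r_0,G/L\}\}.$$

Polynomially many rounds make the rate term in Theorem 3.2 at most $\varepsilon$.

If $r_1>r_0$, then $H$ is quadratic on $[0,r_1]$. So Theorem 3.1 gives $\Lambda_{r_1}\le\Phi_\rho+H(r_1)-H(r_0)$ in all cases. If $r>r_1$, then $H$ has slope $G$ on $[r_1,r]$. So the Lipschitz condition gives $\Phi_r\le\Phi_{r_1}+H(r)-H(r_1)$ in all cases. Adding these bounds proves the claim.

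The last statement of the theorem uses a shared perturbation.

**Lemma B.1.** *Suppose that, for each $w$, the clients can use $b$ bits to agree on a vector $\delta$ with $\|\delta\|\le\rho$ and $F(w+\delta)\ge\Phi_r(w)-\varepsilon_0$. Then $R\,(b+O(Nd\log2d))$ bits suffice for*

$$\mathbb E\,\Phi_r(\hat w)\le\Phi^*+\varepsilon_0+GD\sqrt{2/R}.$$

*Proof.* In round $t$, the clients agree on $\delta^t$ and write rounded subgradients at $w^t+\delta^t$. Let $g^t$ be the average before rounding, and let $w^*$ attain $\Phi^*$. Then

$$\Phi_r(w^t)-\varepsilon_0\le F(w^*+\delta^t)+\langle g^t,w^t-w^*\rangle\le\Phi^*+\langle g^t,w^t-w^*\rangle.$$

Take projected steps from $w^0=0$, apply Lemma A.1, and average the iterates. $\square$

Let $k=\min\{d,\lfloor\log_5\sqrt B\rfloor\}$. Split the coordinates into $q=\lceil d/k\rceil$ blocks of size at most $k$. Take a $\frac12$-net of the unit sphere of each block, with at most $5^k$ points, and let $\mathcal V$ be the union of these nets.

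Every unit vector $u$ has a block of norm at least $1/\sqrt q$. Hence some $z\in\mathcal V$ satisfies

$$\langle u,z\rangle\ge\frac7{8\sqrt q}\ge\frac12\sqrt{k/d}.$$

So the convex hull of $\rho\mathcal V$ contains the ball of radius $\frac\rho2\sqrt{k/d}$. For $r$ up to this radius, convexity gives $\max_{z\in\mathcal V}F(w+\rho z)\ge\Phi_r(w)$.

Each client writes all the values $F_i(w+\rho z)-F_i(w)\in[-G\rho,G\rho]$ to accuracy $\varepsilon/4$. Lemma B.1 then applies with $\varepsilon_0=\varepsilon/2$. Reaching error $\varepsilon$ costs $5^k\le\sqrt B$ times a fixed polynomial in $NdGD/\varepsilon$, which is at most $B$ for large $C$. $\square$

## C Lower Bounds

By rescaling, take $\rho=1\le D$. We use the vectors of Lemma A.3. Define the list

$$T(w)=\{j:\langle a_j,w\rangle\le-4\theta\}\ \text{ if }\|w\|\le2,\qquad T(w)=\emptyset\ \text{ otherwise}.$$

Lemma A.3(ii), applied to $-w$, gives $|T(w)|\le\theta^{-2}\le d$. If $j^*\notin T(w)$, then some $y$ with $\|y-w\|\le r$ satisfies

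$$\|y\|>2+r\qquad\text{or}\qquad\langle a_{j^*},y\rangle\ge r-4\theta.\tag{10}$$

To see this, move radially if $\|w\|>2$, and along $a_{j^*}$ otherwise.

Each client will be sharp along the directions in a set $A_i$. These sets share one direction $a_{j^*}$, and a flat model must move away from it. Such a model puts $j^*$ on its list, which solves disjointness.

### C.1 Key Lemmas

**Lemma C.1** (The core stays hidden). *There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge2$, $0<\pi\le1$, $n\ge C_1(B+d+N)/\pi$ and $M=Nn$, and suppose $\theta\le1/200$. Assign a loss $f_A$ to each $A\subseteq[M]$ with $|A|\le n$. Then for every $B$-bit protocol there is a sunflower $A_1,\dots,A_N$ of such sets, with core $j^*$, for which the losses $F_i=f_{A_i}$ give*

$$\mathbb P\big(j^*\in T(\hat w)\big)<\pi.$$

*Proof.* Suppose not. We solve the problem of Lemma A.2 for $2N$ players.

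Under either promise, fewer than $N$ sets have more than $n$ elements. Each player announces with one bit whether its set has at most $n$ elements, and the first $N$ such players act as the clients. They run the protocol $O(1/\pi)$ times independently. After each run, the first two clients write which elements of $T(\hat w)$ they hold. They answer "sunflower" if they find a common element.

The answer is always correct for disjoint sets. For a sunflower, its error probability is as small a constant as we wish. Lemma A.2 therefore gives

$$cn\le2N+O\big((B+2d)/\pi\big)+O(\log(Nn)).$$

This is false when $C_1$ is large. $\square$

For a real number $m\ge1$, put $r_0=m^{-1/2}$ and $\tau=\frac12[r_0-G/L]_+$. Define

$$K_A=\{w:\|w\|\le2,\ \langle a_j,w\rangle\le\tau+5\theta\text{ for all }j\in A\},\qquad f_A(w)=H\big(\operatorname{dist}(w,K_A)\big).\tag{11}$$

For $L=\infty$, $f_A$ equals $G\operatorname{dist}(\cdot,K_A)$. For finite $L$, it is the infimal convolution of that function with $\frac L2\|\cdot\|^2$. In both cases it satisfies Assumptions 1 and 2.

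**Lemma C.2** (Missing the core is costly). *Let $F=\mathbb E_Af_A$, where the random set $A$ always contains $j^*$ and contains each other index with probability at most $1/m$. Suppose $r\le1$ and $r':=r-9\theta-1/d\ge r_0$. If $\mathbb P(j^*\in T(\hat w))\le1/d$, then*

$$\mathbb E\,\Phi_r(\hat w)-\Phi^*\ge H(r')-H(r_0).$$

*Proof.* **Step 1: distances near $-a_{j^*}$.** Let $w=\delta-a_{j^*}$ with $\|\delta\|\le1$. Take $\lambda$ from Lemma A.3(i), and put $x_A=(\sum_{j\in A}\lambda_j^2)^{1/2}$. Then $x_A\le1$ and $\mathbb E\,x_A^2\le1/m$. We claim that

$$\operatorname{dist}(w,K_A)\le[x_A-\tau]_+.\tag{12}$$

Let $w'$ be the projection of $w$ onto the polyhedron given by the linear constraints of $K_A$. That polyhedron contains $0$, so $\|w'\|\le\|w\|\le2$ and $w'\in K_A$.

If $w'=w$, there is nothing to prove. Otherwise $(w-w')/\|w-w'\|=\sum_{j\in A}\mu_ja_j$, where $\mu\ge0$ is supported on the constraints active at $w'$. This is a unit vector, so $\|\mu\|_1\ge1$. Hence

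$$\begin{aligned}\|w-w'\|+\tau&\overset{(a)}{\le}\sum_{j\in A}\mu_j\big(\langle a_j,w\rangle-5\theta\big)\overset{(b)}{\le}\|\mu\|\,x_A-\theta\|\mu\|_1\\&\overset{(c)}{\le}(1+\theta\|\mu\|_1)\,x_A-\theta\|\mu\|_1\le x_A,\end{aligned}$$

where (a) uses the active constraints and $\|\mu\|_1\ge1$, (b) is Cauchy–Schwarz, and (c) is (5). This proves (12).

**Step 2: the optimal value.** For $x\ge0$,

$$H(x-\tau)\le m\,H(r_0-\tau)\,x^2.\tag{13}$$

If $\tau=0$, this says $H(x)\le Lx^2/2$. If $\tau>0$, then $H(r_0-\tau)=Gr_0/2$. For $0\le u\le G$ we also have $\tau u+u^2/(2L)\ge u^2r_0/(2G)$. The definition of $H$ then gives

$$H(x-\tau)\le\max_u\Big(ux-\frac{u^2r_0}{2G}\Big)=\frac{Gx^2}{2r_0},$$

which is (13). Combining (12), (13) and $\mathbb E\,x_A^2\le1/m$ gives

$$\Phi^*\le\Phi_1(-a_{j^*})\le H(r_0-\tau).$$

**Step 3: the value of the output.** If $j^*\notin T(\hat w)$, the point $y$ in (10) is at distance at least $r-\tau-9\theta$ from every $K_A$ with $j^*\in A$. The losses are nonnegative, and $H$ is convex with $H(0)=0$. So

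$$\mathbb E\,\Phi_r(\hat w)\ge(1-1/d)\,H(r-\tau-9\theta)\ge H(r'-\tau).$$

Finally, $H(r'-\tau)-H(r_0-\tau)=H(r')-H(r_0)$. This is immediate if $\tau=0$. If $\tau>0$, all four arguments are at least $G/L$, where $H$ is affine. $\square$

### C.2 Lower Bound in Theorem 3.4

Zero losses show that $\mathcal E_B(r)\ge0$. Take $n=\lceil C_1d(B+d+N)\rceil$ and $M=Nn$. Since $B\ge Nd$, we have $\theta=O(\sqrt{\log B/d})$.

If $\theta>1/200$ or $r-9\theta-1/d<1/\sqrt N$, the claimed bound is zero for large $C$. Otherwise use the losses (11) with $m=N$. Lemma C.1 with $\pi=1/d$ gives a sunflower whose core is listed with probability less than $1/d$. Apply Lemma C.2 with $A$ uniform among $A_1,\dots,A_N$. $\square$

### C.3 Proof of Theorem 3.7

Take $M=Nn$. For large $C$, the hypothesis implies $\theta\le1/200$ and $r\ge1/\sqrt N+9\theta$. Put $\tau=1/(2\sqrt N)$ and

$$f_A(w)=\frac1n\Big(\sum_{j\in A}[\langle a_j,w\rangle-\tau-4\theta]_++[\|w\|-2]_+\Big).$$

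Consider a sunflower with core $j^*$. Lemma A.3(i) and the inequality $[x-\tau]_+\le x^2/(4\tau)$ give

$$n\Phi^*\le n\Phi_1(-a_{j^*})\le\frac1{4\tau N}=\tau.$$

If $j^*\notin T(\hat w)$, then (10) gives $n\Phi_r(\hat w)\ge r-\tau-8\theta\ge\tau+\theta$. The error is then at least $\theta/n>1/(n\sqrt d)$.

So the protocol lists the core of every sunflower with probability at least $1/2$. By Lemma C.1, $n<2C_1(B+d+N)$. $\square$

### C.4 Proof of Theorem 3.8

Let $m=2d/N\ge2$ and $M=\lceil d^2m^N\rceil$. Since $m^N\ge m2^{N-1}\ge2d$, we have $\theta=O(\sqrt{N\log m/d})$. If $\theta>1/200$ or $r':=r-9\theta-1/d<m^{-1/2}$, the claimed bound is zero for large $C$, and zero losses attain it. Assume otherwise.

Under a reference law $\mathbb Q$, each client independently draws a set that contains each index independently with probability $1/m$. Its loss is given by (11). Under $\mathbb P_j$, the index $j$ is forced into every set. On $N$ clients, the density of $\mathbb P_j$ with respect to $\mathbb Q$ is at most $m^N$. Hence

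$$\frac1M\sum_j\mathbb P_j\big(j\in T(\hat w)\big)\le\frac{m^N}M\,\mathbb E_{\mathbb Q}|T(\hat w)|\le\frac1d.$$

So Lemma C.2 applies to some $j^*$. The error is at least $H(r')-H(m^{-1/2})$. By convexity of $H$, this is at least $H(r'-m^{-1/2})$, which gives the stated bound. $\square$

## D Analysis under Bounded Heterogeneity

### D.1 Upper Bound in Theorem 4.1

By Lemma B.1, it suffices to find a shared perturbation with $\varepsilon_0\le2\Delta+\varepsilon/2$.

Suppose $\Delta=\sigma_g\rho$. Client 1 writes a maximizer of $F_1(w+\cdot)$ on the ball, with its coordinates rounded towards zero. Since $F-F_1$ is $\sigma_g$-Lipschitz, the error is at most $2\sigma_g\rho$ plus the rounding error.

Suppose instead that $\Delta=L_k\rho^{k+1}$. Each client writes the degree-$k$ Taylor polynomial of $z\mapsto F_i(w+\rho z)-F_i(w)$, and everyone maximizes the average polynomial over $\|z\|\le1$. The Taylor remainder is at most $\Delta/(k+1)!$, so the error is at most $\Delta$ plus the rounding error.

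Each polynomial is bounded by $3G\rho$ on the unit ball. Each monomial involves at most $p$ variables, so equivalence of norms on polynomials in $p$ variables bounds its coefficient by $O_p(G\rho)$. There are $O_p(d^p)$ coefficients. In both cases, polynomially many bits make the rounding error at most $\varepsilon/2$. $\square$

### D.2 Lower Bound in Theorem 4.1

We first construct losses for $\rho=1$. Take $n=\lceil10C_1(B+d+N)\rceil$ and $M=Nn$. For small $c$, the condition $B\le e^{cd}$ gives $\theta\le1/200$.

Let $\tau=1/\sqrt8$ and $\eta=1/100$. Fix a convex $C^\infty$ function $\psi$ with $\psi(x)=0$ for $x\le0$ and $\psi(x)=x-\eta$ for $x\ge2\eta$. Then $0\le\psi'\le1$ and $[x]_+-\eta\le\psi(x)\le[x]_+$. Define

$$U_A(w)=\sum_{j\in A}\psi\big(\langle a_j,w\rangle-\tau-4\theta\big),\qquad V(w)=5000\,(\|w\|-2).$$

If $\|w\|\le4$, Lemma A.3(ii) with $u=1/4$ shows that all but at most $1024$ terms of $U_A$ vanish near $w$. On this ball, therefore, $0\le U_A\le4096$, and each derivative of $U_A$ is bounded by a constant that depends only on its order. Put

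$$f_A=U_A+\psi(V-U_A)\ \text{ on }\{\|w\|<4\},\qquad f_A=V-\eta\ \text{ on }\{\|w\|>3\}.$$

The two definitions agree on the overlap, and $f_A=U_A$ on $\{\|w\|\le2\}$. The map $(x,y)\mapsto x+\psi(y-x)$ is convex and nondecreasing in both arguments. So $f_A$ is locally convex, and hence convex. It is $C^\infty$, and its derivatives of orders $1,\dots,p+1$ have operator norm $O_p(1)$, independently of $A$ and $d$.

For a sunflower with core $j^*$, Lemma A.3(i) gives

$$\Phi^*\le\Phi_1(-a_{j^*})\le\frac1{4\tau N}\le\tau.$$

If $j^*\notin T(\hat w)$, take $y$ from (10) with $r=1$. If $\|y\|>3$, then $f_{A_i}(y)\ge1$ for every $i$. Otherwise $f_{A_i}(y)\ge U_{A_i}(y)\ge1-\tau-8\theta-\eta$ for every $i$. Lemma C.1 with $\pi=1/10$ therefore gives an instance with

$$\mathbb E\,\Phi_1(\hat w)-\Phi^*\ge0.9\,(1-\tau-8\theta-\eta)-\tau>\frac16.$$

For general $\rho$, apply this argument to $F_i(w)=c_p'\,\Delta\,f_{A_i}(w/\rho)$. For a small enough $c_p'>0$, these losses satisfy $\|\nabla F_i\|\le\sigma_g/2\le G$, and their $k$-th derivatives are $L_k$-Lipschitz for $k\le p$. So Assumptions 1 and 3 hold, and the error is at least $c_p'\Delta/6$. $\square$
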